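\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\usepackage[letterpaper,margin=3.2cm]{geometry}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\sfN}{\mathsf{N}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Div}{div}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
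\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title[Square-Root Cost in the Non-Gaussianity]{Square-Root Cost in the Non-Gaussianity for Multiscale Generative Flows with Accurate Denoisers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\setcounter{tocdepth}{1}

\begin{abstract}
For Gaussian data, a scale-adaptive schedule makes the stiffness of a generative flow logarithmic in the range of the spectrum. We ask what non-Gaussian data cost. Suppose that the slightly noised data have log-likelihood ratio at most $L$ against a known Gaussian, outside an event of inverse-polynomial probability, and that the denoiser is available to inverse-polynomial accuracy. We construct an adaptive integrator that samples the early-stopped law in total variation with $\sqrt L$ expected denoiser evaluations, up to logarithmic factors. The dimension, the sampling accuracy and the range of the spectrum enter the count only through these logarithms. No Lipschitz or convexity assumption is made. For sub-Gaussian data with a given spectral envelope, we deduce that the optimal number of evaluations in this model is $(\sum_k\min\{1,\mathrm{SNR}_k\}^2)^{1/2}$ up to logarithms, where $\mathrm{SNR}_k$ is the final signal-to-noise ratio of mode $k$. This holds for every noise covariance, and the lower bound covers every scalar schedule and every solver. For power-law spectra it can be polynomially smaller in the resolution than the best bound based on intrinsic dimension.
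\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

\subsection{Context}
Flow matching and stochastic interpolants \cite{ABV,Lipman,LiuRF} produce a sample by integrating a learned drift from noise to data. Their cost is the number of drift evaluations. For physical fields the dimension grows with the grid and the spectrum spans many decades, so one wants to know which features of the data this number depends on.

Chen and Vanden-Eijnden \cite{CV} showed that, for Gaussian data, a suitable schedule reduces the Lipschitz constant of the drift to the logarithm of the spectral range. In their experiments a nearly Gaussian Allen--Cahn measure was cheap to sample, while Navier--Stokes vorticity needed more care, and they proposed a non-Gaussianity diagnostic to tell the two situations apart. The analysis of schedules for non-Gaussian data was left open.

General theory has meanwhile identified the worst-case cost in dimension $n$ as $\sqrt n$, up to logarithms \cite{Settling,XP}. For a field, however, $n$ counts every mode on the grid. It includes modes whose statistics are Gaussian and modes that are still buried in noise when the integration stops. We show that a measure of non-Gaussianity can take the place of $n$.

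\subsection{This work}
All results assume a denoiser of inverse-polynomial accuracy, count expected evaluations, and concern the law of the interpolant at a stopping time $t<1$.

\begin{itemize}
\item \textbf{Cost and non-Gaussianity} (Sections~\ref{sec-prelim} and~\ref{sec-sampler}). If the noised data have log-likelihood ratio at most $L$ against a known Gaussian, outside an event of inverse-polynomial probability, then $\sqrt L$ evaluations suffice up to logarithms (Theorem~\ref{thm-main}). The Gaussian need not be related to the noise.

\item \textbf{Drift regularity without smoothness assumptions} (Section~\ref{sec-reg}). Under a likelihood-ratio bound, and in the frame that moves with the Gaussian flow, the drift at a typical point is analytic in logarithmic time on a scale of about $L^{-1/2}$. A test at the start of a step then certifies, with high probability, that the whole step can be integrated to high order.

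\item \textbf{The optimal cost for each noise} (Section~\ref{sec-noise}). For sub-Gaussian data with a prescribed spectral envelope we prove upper and lower bounds that match up to logarithms (Theorem~\ref{thm-sharp}). For Mat\'ern spectra this gives the exact power of the resolution as a function of the roughness of the noise.
\end{itemize}

\subsection{Related work}

\subsubsection{The cost of diffusion sampling}
Bounds nearly linear in the dimension were proved in \cite{Benton,CDG}, and with polylogarithmic dependence on the accuracy in \cite{CCDR}. The work \cite{CDG} also gives bounds linear in the Fisher information relative to the Gaussian noise. Bounds based on rate-distortion quantities or on the covariance appear in \cite{AB,Wainwright}, and Gaussian targets are studied in \cite{LiuSmooth}.

The closest result is that of Chen, Chen, Chewi, Lu, Wang and Zhang \cite{Settling}. They use $\sqrt{d_\star}$ evaluations up to logarithms, where $d_\star\le n$ is an intrinsic dimension defined by covering numbers of the support. We take from them the plan of choosing dyadic steps from a Frobenius norm and of following the flow to high order on a geometric mesh, justified by analytic continuation of Picard iterates. High-order collocation for this flow was used earlier in \cite{GCS}.

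Our parameter $L$ can be bounded while $d_\star$ is a power of $n$, and the regularity theory must then be built on a different basis. Ours uses the sector of analyticity of the Ornstein--Uhlenbeck semigroup on $L^p$ for $p$ near $1$ \cite{LP}, a semiconvexity inequality in time, and a change of variables in the spirit of Ramer \cite{Ramer}. Neither theorem contains the other. The result of \cite{Settling} needs only second moments, tolerates much larger score errors, and can have small $d_\star$ when $L$ is large.

Our lower bound follows the random-code method of Xun and Price \cite{XP}. We store the code in the variances of the modes rather than in their signs, which keeps the data sub-Gaussian at low signal-to-noise ratio.

\subsubsection{Function-space and multiscale models}
Generative models on Hilbert spaces are developed in \cite{Kerrigan,Pidstrigach,CV}, and their discretization is analyzed in \cite{Shikhman}. Quantitative guarantees there use Cameron--Martin support, a regular density with respect to a Gaussian, or Lipschitz bounds on the drift. Schedules chosen by a Lipschitz criterion are studied in \cite{CVX}, and scale-by-scale factorizations in \cite{Guth}. We work at finite resolution with a single scalar-schedule denoiser and track the dependence on the resolution.

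\section{Preliminaries, Main Result, and Examples}
\label{sec-prelim}

\subsection{Interpolants and denoisers}
Let $x_1\sim\mu^*$ on $\bR^n$, let $z\sim\sfN(0,C_0)$ be independent of $x_1$ with $C_0$ invertible, and let $I_t=\alpha_tz+\beta_tx_1$. Put $X=C_0^{-1/2}x_1$, $Z=C_0^{-1/2}z$ and $r=\beta_t/\alpha_t$. Then
\[
U_r:=Z+rX=\alpha_t^{-1}C_0^{-1/2}I_t,\qquad m_r(u):=\bE[X\mid U_r=u].
\]
For any scalar schedule, one evaluation of the drift $\bE[\dot I_t\mid I_t=x]$ amounts to one evaluation of the denoiser $m_r$; see \cite{CVX}. We therefore use $r$ as the time variable. The task is to sample $U_R$ for a given $R>0$.

\begin{definition}
A measurable family $(\hat m_r)_{r>0}$ is \emph{$\delta$-accurate} if, for every $r$,
\[
\bP\big(r\,|\hat m_r(U_r)-m_r(U_r)|>\delta\big)\le\delta .
\]
A \emph{sampler} is a randomized algorithm that accesses $\mu^*$ only by evaluating $\hat m$ at adaptively chosen pairs $(r,u)$.
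\end{definition}

The mean-square bound $r^2\,\bE|\hat m_r(U_r)-m_r(U_r)|^2\le\delta^3$ implies $\delta$-accuracy. No continuity of $\hat m$ is assumed.

\subsection{The main result}
Let $C_1$ be any positive semidefinite matrix, for instance a model for the spectrum of the data, and put $K=C_0^{-1/2}C_1C_0^{-1/2}$. If the data had law $\sfN(0,C_1)$, then $U_r$ would have law $\sfN(0,\Id+r^2K)$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

\begin{theorem}
\label{thm-main}
There are absolute constants $A,C$ with the following property. Let $R>0$, $L\ge1$, $\varepsilon\in(0,1)$, and
\[
\ell\ge A\log\frac{2nL(1+R^2\|K\|)}{\varepsilon},\qquad\delta=e^{-5\ell}.
\]
There is a sampler, depending only on $K,R,L,\ell$, such that whenever
\begin{equation}
\label{eq-hyp}
\bP\left(\log\frac{\rd\,\mathrm{Law}(U_{2R})}{\rd\,\sfN(0,\Id+4R^2K)}(U_{2R})>L\right)\le\delta
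\end{equation}
and $\hat m$ is $\delta$-accurate, its output is within total variation $\varepsilon$ of $\mathrm{Law}(U_R)$ and its expected number of evaluations is at most $\ell^{C}\sqrt L$. It only evaluates $\hat m_r$ for $r<2R$.
\end{theorem}

The sampler is described in Section~\ref{sec-sampler} and the proof is completed in Appendix~\ref{app-sampler}. Theorem~\ref{thm-sharp} below shows that the exponent $1/2$ cannot be lowered.

\subsection{Example: Gibbs fields}
A density bound survives the addition of independent noise. Taking $R^{-2}=\varepsilon^2\lambda_{\min}(K)$ and returning $C_0^{1/2}U_R/R$ gives relative accuracy at every scale.

\begin{corollary}
\label{cor-gibbs}
Let $C_1$ be invertible, let $\kappa$ be the condition number of $K$, and suppose $\mu^*\le e^L\,\sfN(0,C_1)$ with $L\ge1$. Put $\ell=A\log(4nL\kappa/\varepsilon^3)$. Given an $e^{-5\ell}$-accurate denoiser, $\ell^C\sqrt L$ expected evaluations produce a sample within total variation $\varepsilon$ of $x_1+e$, where $e$ is an independent centered Gaussian with covariance at most $\varepsilon^2C_1$.
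\end{corollary}

So the dependence on the spectral range, logarithmic for the Gaussian Lipschitz constant in \cite{CV}, remains polylogarithmic for the number of evaluations, whatever the noise.

\begin{example}
Let $\mu^*\propto e^{-\Phi}\sfN(0,C_1)$. By Jensen's inequality, Corollary~\ref{cor-gibbs} applies with $L=1+\bE_{\sfN(0,C_1)}\Phi-\inf\Phi$.

Take $C_1=(\Id-\Delta)^{-1}$ on a grid of spacing $1/N$. For the Allen--Cahn measure on an interval of length $T\ge1$ we have $\Phi=\int((1-u^2)^2-u^2/2)$, so $L=O(T)$ uniformly in $N$. For the Wick-ordered potential $\Phi=\int(u^4-6c_Nu^2+3c_N^2)$ on the two-dimensional unit torus, where $c_N=O(\log N)$ is the pointwise variance, $L=O(\log^2N)$.
\end{example}

\section{Drift Regularity under a Likelihood-Ratio Bound}
\label{sec-reg}

\subsection{Conventions and the reduced setting}
The letters $c,C$ denote positive absolute constants that do not depend on $A$. We take $A$ large, so that $\ell$ exceeds any such constant. A quantity is \emph{moderate} if it is at most $e^{o(\ell)}$ uniformly as $A\to\infty$, and \emph{negligible} if it is at most $e^{-c\ell}$. Fixed powers of $n,L,\ell$ and $1+R^2\|K\|$ are moderate. The product of a moderate and a negligible quantity is negligible, and negligible quantities are smaller than $\varepsilon$.

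We will regard $U_{2R}$, conditioned on the likely event in \eqref{eq-hyp}, as the data; see Step~1 of Appendix~\ref{app-sampler}. This leads to the following setting. The vector $Y$ has law $f\cdot\sfN(0,\tilde K)$, where
\[
0\le f\le e^L,\qquad L\ge\ell,\qquad \tilde K=\mathrm{diag}(\kappa_k)\ge\Id,\qquad\|\tilde K\|\text{ is moderate}.
\]
Let $\nu_\tau$ be the law of $W_\tau=Z+e^\tau Y$. Put $S_\tau=\Id+e^{2\tau}\tilde K$ and $\rho_\tau=\rd\nu_\tau/\rd\sfN(0,S_\tau)$. The generative ODE, which transports the measures $\nu_\tau$, is
\begin{equation}
\label{eq-ode}
\dot W=\bE[e^\tau Y\mid W_\tau=W]=(\Id-S_\tau^{-1})W+\nabla\log\rho_\tau(W).
\end{equation}
Its drift is smooth and, by Lemma~\ref{lem-conv}, has linear growth. Its Jacobian is a covariance matrix, so the \emph{backward flow is $1$-Lipschitz}.

\subsection{Regularity in time at a fixed point}
Consider a step $[\tau,\tau+h]$ with $\tau\le0$, where $h\le h_0:=\ell^{-8}L^{-1/2}$ and $1/h$ is moderate. Set
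\[
\bar h=\ell^3h,\qquad\Lambda=\ell^{-8}/h\ \ge\sqrt L,\qquad E_s=S_{\tau+\bar h}S_{\tau+s}^{-1}.
\]
For real $|s|\le\bar h$ we have $\Id\le E_s\le(1+C\bar h)\Id$. The variable $x=E_s^{1/2}W$ removes the linear part of \eqref{eq-ode}. Define
\[
\varphi_s(x)=\log\rho_{\tau+s}(E_s^{-1/2}x),\qquad V_s=\nabla\varphi_s,\qquad H_s=\nabla^2\varphi_s .
\]
In this frame the marginals are $q_s=e^{\varphi_s}\gamma$, with $\gamma=\sfN(0,S_{\tau+\bar h})$ fixed, and the ODE reads
\begin{equation}
\label{eq-frame}
\dot x(s)=E_sV_s(x(s)).
\end{equation}

\begin{proposition}
\label{prop-time}
In the setting above the following hold.
\begin{itemize}
\item[(i)] For every Borel set $B$ and all real $|s|,|s'|\le c(L\ell)^{-1/2}$, we have $q_s(B)\le2q_{s'}(B)+e^{-\ell}$.
\item[(ii)] There is a set $\cT$ with $q_s(\cT^c)$ negligible for all real $|s|\le\bar h$, such that for $x\in\cT$ we have $\varphi_0(x)\ge-L$, and $\varphi_s(x),V_s(x)$ extend holomorphically to $|s|\le4\bar h$ with $|\varphi_s(x)-\varphi_0(x)|\le1$ and $|V_s(x)|\le2e^\ell$.
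\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app-time}. This is where the square root comes from. The density has bounded norm in $L^p$ for $p=1+1/L$, and on that space the Ornstein--Uhlenbeck semigroup is analytic in a sector of angle about $L^{-1/2}$.

Let $J$ be an odd integer in $[10\ell,10\ell+2]$. Let $s_0=0,s_1,\dots,s_{J-1}$ be the Chebyshev nodes of $[-\bar h,\bar h]$, with Lagrange polynomials $l_j$. We abbreviate $V_{s_j}$ to $V_j$, and similarly for $\varphi,H,E,q$. Hermite's interpolation formula and Proposition~\ref{prop-time} give
\begin{equation}
\label{eq-interp}
\Big|E_sV_s(x)-\sum_jl_j(s)E_jV_j(x)\Big|\le Ce^\ell(2/3)^J\le e^{-\ell}\qquad(x\in\cT,\ 0\le s\le h).
\end{equation}
The Lebesgue constant of the nodes is at most $CJ$. By Bernstein's growth inequality, $\sum_j|l_j(s)|\le C\ell$ for all complex $|s|\le2h$.

\subsection{Regularity along trajectories}
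Let $\cG$ be the set of $u\in\cT$ such that, for all $j$,
\begin{equation}
\label{eq-good}
\|H_j(u)\|_F\le\Lambda,\qquad|V_j(u)-V_0(u)|^2\le\Lambda,\qquad|V_j(u)^\top H_j(u)V_j(u)|\le\Lambda^2.
\end{equation}
On the sector $\cS=\{s\in\mathbb C:|s|\le2h,\ |\Im s|\le\Re s\}$ consider the Picard iterates
\begin{equation}
\label{eq-picard}
w_0(s)=sV_0(u),\qquad w_{i+1}(s)=\int_0^s\sum_jl_j(s')E_jV_j\big(u+w_i(s')\big)\,\rd s'.
\end{equation}

\begin{proposition}
\label{prop-traj}
Fix a set of at most $J^2$ times in $(0,h]$. There is $\cG'\subset\cG$, with $q_0(\cG\setminus\cG')$ negligible, such that the following hold for $u\in\cG'$, $0\le i\le J$ and all $j$.
\begin{itemize}
\item[(i)] The function $s\mapsto V_j(u+w_i(s))$ is holomorphic and moderate on $\cS$.
\item[(ii)] $\|H_j\|_F\le C\Lambda$ within distance $\ell^{-3}/L$ of the real path $u+w_i([0,h])$.
\item[(iii)] For each of the fixed times $t$, the image of $q_0|_{\cG'}$ under $u\mapsto u+w_i(t)$ is at most $2q_0$.
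\item[(iv)] The solution of \eqref{eq-frame} from $u$ has $|x(h)-u-w_J(h)|$ negligible.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app-traj}. The difficulty is that \eqref{eq-good} concerns only the starting point, and a part of the posterior with tiny weight there could take over during the step. We exclude this by showing that a greatly lengthened step is still injective on the relevant set. An injective map cannot create probability, and this bounds an exponential moment of the posterior in the direction of the step.

\section{Numerical Efficiency through an Adaptive Schedule}
\label{sec-sampler}

The sampler uses two negligible parameters $\sigma_0$ and $\sigma$, fixed in Appendix~\ref{app-sampler}. It estimates $V_j(x)$ by averaging the values supplied by the denoiser at $x\pm\sigma_0g$, with $g$ a fresh standard Gaussian. It estimates $H_j(x)y$ by a difference quotient over a displacement of length $\sigma_0$. With independent standard Gaussians $g_1,\dots,g_J$, the test statistic is
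\[
\Gamma(u)=\sum_j\Big(2\sum_{i=1}^J|H_jg_i|+|V_j-V_0|^2+|V_j^\top H_jV_j|^{1/2}\Big)(u).
\]

\medskip\noindent\textbf{Advancing a state $W$ across $[\tau,\tau+h]$.}~
\begin{enumerate}
\item Put $u=E_0^{1/2}W$. If $\Lambda\ge\ell L$, accept. Otherwise estimate $\Gamma(u)$, and accept if the estimate is at most $\vartheta\Lambda$, where $\vartheta$ is uniform on $[1/2,1]$.
\item On acceptance, compute $J$ rounds of \eqref{eq-picard} for real $s\in[0,h]$. Replace the integrand by its $J$-point Chebyshev interpolant on each of $[2^{-k-1}h,2^{-k}h]$, $0\le k<J$, and by zero on $[0,2^{-J}h]$. With $\hat w_J$ the result, return $E_h^{-1/2}(u+\hat w_J(h))+\sigma g$ for a fresh standard Gaussian $g$.
\item On rejection, advance across the two halves of the interval in turn.
\end{enumerate}

Let $e^{\tau_*}=1/\sqrt3$ and let $\upsilon$ be uniform on $[0,h_0)$. Take consecutive intervals of length $h_0$, of which the last ends at $\tau_*+\upsilon$ and the first begins in $(-\ell-h_0,-\ell]$. Start from $\sfN(0,\Id)$ and advance across them. Finally replace $W$ by $e^{-\upsilon}W+(1-e^{-2\upsilon})^{1/2}g$, which maps $\nu_{\tau_*+\upsilon}$ to $\nu_{\tau_*}$.

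Each interval visited costs $O(\ell^4)$ evaluations. The number of rejections is controlled by the next statement, in which $\cH(\tau)^2=\bE\|\nabla^2\log\rho_\tau(W_\tau)\|_F^2$.

\begin{proposition}
\label{prop-budget}
In the setting of Section~\ref{sec-reg},
\[
\bE_{u\sim q_0}\Gamma(u)\le C\ell\sum_j\big(\sqrt L+\cH(\tau+s_j)\big),\qquad\int_{-2\ell}^0\cH(\tau)\,\rd\tau\le C\ell\sqrt L .
\]
\end{proposition}

The proof is in Appendix~\ref{app-sampler}.

\section{The Optimal Cost for Each Choice of Noise}
\label{sec-noise}

Let $\mathcal P(C_1)$ be the set of laws $\mu^*$ with $\bE e^{y\cdot x_1}\le e^{y^\top C_1y/2}$ for all $y$. It contains multimodal and singular laws, and the modes may be strongly dependent. Let $\lambda_k$ be the eigenvalues of $K=C_0^{-1/2}C_1C_0^{-1/2}$, and put
\[
\cD=\sum_{k=1}^n\min\{1,R^2\lambda_k\}^2 .
\]

\begin{theorem}
\label{thm-sharp}
There are absolute constants $A',C$ with the following property. Let $\varepsilon\le1/4$ and $\ell\ge A'\log(2n(1+R^2\|K\|)/\varepsilon)$. Consider samplers that come within total variation $\varepsilon$ of $\mathrm{Law}(U_R)$ for every $\mu^*\in\mathcal P(C_1)$ and every $e^{-5\ell}$-accurate denoiser. The least worst-case expected number $Q$ of evaluations satisfies
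\[
\ell^{-C}\sqrt{\cD}-1\ \le\ Q\ \le\ \ell^C\sqrt{1+\cD}.
\]
\end{theorem}

The proof is in Appendix~\ref{app-sharp}.

\begin{example}[Mat\'ern spectra]
On the $d$-dimensional torus keep the wavenumbers $|k|\le N$. Let $C_i=(\Id-\Delta)^{-s_i}$, with gap $g=s_1-s_0>0$. Stop when the wavenumbers up to $k_*\in[1,N]$ have emerged from the noise, that is, take $R=k_*^{\,g}$. Then, up to powers of $\ell$ and the additive constant in Theorem~\ref{thm-sharp},
\[
Q\approx\begin{cases}k_*^{d/2},&g\ge d/4,\\[2pt] k_*^{2g}N^{d/2-2g},&g<d/4.\end{cases}
\]
\end{example}

For comparison, give the modes $N/2<|k|\le N$ independent values $X_k=\pm\sqrt{\lambda_k}$ in a real Fourier basis. This law belongs to $\mathcal P(C_1)$. Its intrinsic dimension in the sense of \cite{Settling} has order $R^2|X|^2\asymp k_*^{2g}N^{d-2g}$, so the bound of \cite{Settling} is $k_*^{g}N^{d/2-g}$. At fixed $k_*$, Theorem~\ref{thm-sharp} improves on it by a power of $N$ for every $0<g<d/2$.

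\section{Conclusions}

With an inverse-polynomially accurate denoiser, the expected number of evaluations is at most the square root of a likelihood-ratio bound against a known Gaussian, up to logarithms. Ill-conditioning by itself costs only logarithmic factors. For sub-Gaussian data with a given spectral envelope the resulting bound is optimal for every noise, again up to logarithms.

The sampler is a theoretical construction, and we have not optimized the power of $\ell$ or the exponent in the accuracy requirement. The best trade-off between denoiser error and cost in terms of $L$ remains open. So does the question of whether relative entropy can replace the tail bound \eqref{eq-hyp}, at the price of a polynomial dependence on $1/\varepsilon$.

\appendix

\section{Gaussian Convolutions of Bounded Functions}

\begin{lemma}
\label{lem-ent}
Let a probability measure have mean $a$, covariance $\Id+H$, and relative entropy $\mathcal E$ with respect to $\sfN(0,\Id)$. Then $|a|^2\le2\mathcal E$ and $H=H'+H''$, where
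\[
\|H'\|\le1,\qquad\|H'\|_F^2\le C\mathcal E,\qquad H''\ge0,\qquad\tr H''\le C\mathcal E.
\]
\end{lemma}

\begin{proof}
The Gaussian with the same mean and covariance has smaller relative entropy. Hence $2\mathcal E\ge|a|^2+\sum(\eta-\log(1+\eta))$, where $\eta$ runs over the eigenvalues of $H$. Split the spectrum at $\eta=1$.
\end{proof}

Now let $e^{\varphi(x)}=\bE F(x+\xi)$, where $\xi\sim\sfN(0,\Id)$, $0\le F\le e^L$, and $F$ is not almost everywhere zero. Write $\av{\cdot}_x$ for expectation under the law of $\xi$ reweighted by $e^{-\varphi(x)}F(x+\xi)$. This law has mean $V=\nabla\varphi(x)$ and covariance $\Sigma=\Id+H$, where $H=\nabla^2\varphi(x)$. With $\bar\xi=\xi-V$, for every complex vector $w$,
\begin{equation}
\label{eq-tilt}
e^{\varphi(x+w)}=e^{\varphi(x)+w\cdot V-w\cdot w/2}\av{e^{w\cdot\bar\xi}}_x .
\end{equation}

\begin{lemma}
\label{lem-conv}
The function $\varphi$ has the following properties.
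\begin{itemize}
\item[(a)] $|V|^2\le2(L-\varphi)$ and $\|H\|_F\le C(1+L-\varphi)$, so $\sqrt{L-\varphi}$ is $1$-Lipschitz. If $\varphi(x)\ge-2L$, then $\av{|\xi|^4}$ and the first three derivatives of $\varphi$ are at most $C(n+L)^2$ within distance $1$ of $x$.
\item[(b)] If $\varphi(x)\ge-2L$ and $g$ is a complex function of $\xi$ with $|g|\le2$, then $\|\av{g(\bar\xi\bar\xi^\top-\Id)}_x\|_F\le C(\|H(x)\|_F+\sqrt L)$.
\item[(c)] If $(V(x)-V(x'))\cdot(x-x')+|x-x'|^2\le1/10$, then $\Sigma\le C(\Sigma(x)+\Sigma(x'))$ on the segment $[x,x']$.
\item[(d)] If $y^\top\Sigma(x)y\le1$, then $|\av{e^{\mathrm iy\cdot\bar\xi}}_x|\ge1/2$, the field $V$ is holomorphic near $x+\mathrm iy$, and $\|H(x+\mathrm iy)\|\le C(1+\|\Sigma(x)\|)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The reweighted law has density at most $e^{L-\varphi}$, so Lemma~\ref{lem-ent} applies. Within distance $1$ of $x$ we get $\varphi\ge-CL$, and therefore $\av{e^{|\xi|^2/4}}\le e^{CL}2^{n/2}$. This bounds the moments and cumulants of $\xi$.

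(b) By linearity we may assume $1\le g\le2$. Reweighting by $g/\av g$ gives a law with density at most $2e^{3L}$. Let $V+a$ and $\Id+\tilde H$ be its mean and covariance. Then
\[
\Id+\tilde H+aa^\top=\av{g\bar\xi\bar\xi^\top}/\av g\le2\Sigma,
\]
so $|a|^2\le2\|\Sigma\|$. Decompose $\tilde H$ by Lemma~\ref{lem-ent}. Then $\tilde H''\le\tilde H+\Id\le2H+2\Id$. Taking the trace against $\tilde H''\ge0$ gives $\|\tilde H''\|_F^2\le2\|\tilde H''\|_F\|H\|_F+CL$. Thus $\|\tilde H+aa^\top\|_F\le C(\|H\|_F+\sqrt L)$.

(c) The reweighted laws $P_x$ of $x+\xi$ form an exponential family with log-partition function $\varphi(x)+|x|^2/2$. The hypothesis bounds the sum of the two relative entropies between $P_x$ and $P_{x'}$. By convexity of the log-partition function, the densities satisfy
\[
P_{(1-\theta)x+\theta x'}\le e^{1/10}P_x^{1-\theta}P_{x'}^\theta\le2(P_x+P_{x'}).
\]
By Pinsker's inequality, $P_x$ and $P_{x'}$ share at least half their mass. So the two means of any linear functional differ by at most $\sqrt2$ times the sum of its two standard deviations. The claim follows.

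(d) Use $\av{\cos(y\cdot\bar\xi)}\ge1-y^\top\Sigma y/2$ and differentiate \eqref{eq-tilt}.
\end{proof}

\medskip\noindent\textbf{Application to Section~\ref{sec-reg}.}~
Put $G=\Id-S_\tau^{-1}$. For Gaussian $Y$, the posterior of $e^\tau Y$ given $W_\tau=w$ is the law of $G(w+G^{-1/2}\xi)$, and $\rho_\tau(w)$ is the mean of $f(Y)$ under it. Since $G^{-1}\ge\Id$ and $E_s\ge\Id$, Lemma~\ref{lem-conv} applies to $\log\rho_\tau$ and to $\varphi_s$ for real $|s|\le\bar h$. From $\nu_\tau(\log\rho_\tau<-t)\le e^{-t}$ and part (a),
\begin{equation}
\label{eq-fisher}
\bE|\nabla\log\rho_\tau(W_\tau)|^2\le CL .
\end{equation}

For real $|s|,|s'|\le\bar h$, all fixed moments of $\varphi_s,V_s,H_s$ under $q_{s'}$ are moderate. Indeed, $|x|$ has moderate moments under any law bounded by $e^L\gamma$, some point of moderate norm has $\varphi_s\ge-L$, and $\sqrt{L-\varphi_s}$ is $1$-Lipschitz. By Cauchy--Schwarz, sets of negligible probability contribute negligibly to these moments. The same growth bounds justify the integrations by parts below.

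\section{Proofs for Drift Regularity}

\subsection{Proof of Proposition~\ref{prop-time}}
\label{app-time}
Standardize $Y$ and $x$ by $\tilde K^{-1/2}$ and $S_{\tau+\bar h}^{-1/2}$. In the Gaussian model they become standard Gaussian vectors, with diagonal correlation matrix $T(s)=(\Id-S_{\tau+s}^{-1})^{1/2}$. It satisfies $\dot T=T(\Id-T^2)$.

\medskip\noindent\textbf{Step 1: semiconvexity in time.}~
Let $B$ have positive measure. Put $g(s)=q_s(B)=\bE[f(Y)\mathbf 1_B(x)]$, where the expectation is in the Gaussian model. We claim that
\begin{equation}
\label{eq-semi}
(\log g)''\ge-C(L-\log g)\qquad\text{on }\bR .
\end{equation}
Fix $s_*$ and put $T_*=T(s_*)$. For $s$ near $s_*$, write the standardized vectors as
\[
T_*^{1/2}\zeta+(\Id-T_*)^{1/2}\eta\qquad\text{and}\qquad T_*^{1/2}\zeta+(\Id-T_*)^{1/2}\tilde\eta .
\]
Here $\zeta$ is independent of the standard Gaussians $\eta,\tilde\eta$, which have correlation $\Theta(s)=(T(s)-T_*)(\Id-T_*)^{-1}$. At $s_*$ we have $\Theta=0$, $0\le\dot\Theta\le2\Id$ and $\|\ddot\Theta\|\le4$.

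Let $g_\zeta(s)=\bE[f\mathbf 1_B\mid\zeta]$, and let $\pi$ be the law of $(\zeta,\eta,\tilde\eta)$ at $s_*$ reweighted by $f\mathbf 1_B/g$. Under $\pi$, the vectors $\eta,\tilde\eta$ are independent given $\zeta$. Denote their conditional means by $a,\tilde a$, their covariances by $\Id+H,\Id+\tilde H$, and their relative entropies by $\mathcal E,\tilde{\mathcal E}$. Expanding the Mehler kernel to second order gives, at $s_*$,
\[
(\log g_\zeta)''=a^\top\ddot\Theta\tilde a+\tr(\dot\Theta H\dot\Theta\tilde H)+(\dot\Theta a)^\top\tilde H\dot\Theta a+(\dot\Theta\tilde a)^\top H\dot\Theta\tilde a .
\]
Decompose $H,\tilde H$ by Lemma~\ref{lem-ent}. In the trace, the term with $H'',\tilde H''$ is nonnegative. The other three terms are at most $4\|H'\|_F\|\tilde H'\|_F+4\tr H''+4\tr\tilde H''$ in total absolute value. Since $H,\tilde H\ge-\Id$, we obtain $(\log g_\zeta)''\ge-C(\mathcal E+\tilde{\mathcal E})$.

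Because $g=\bE g_\zeta$, Jensen's inequality gives $(\log g)''\ge\bE_\pi(\log g_\zeta)''$. By the chain rule, $\bE_\pi(\mathcal E+\tilde{\mathcal E})$ is at most the relative entropy of $\pi$, which is at most $L-\log g$. This proves \eqref{eq-semi}.

\medskip\noindent\textbf{Step 2: part (i).}~
Let $\psi=-\log g\ge0$, and suppose $\psi(s)\le2\ell$. Move from $s$ in the direction in which $\psi$ decreases, for a time $\Delta=c\sqrt{\ell/L}$. As long as $\psi\le3L$ we have $\psi''\le CL$. For small $c$ it follows that $\psi$ stays below $3\ell\le3L$, and that $0\le3\ell-|\psi'(s)|\Delta$.

Thus $|\psi'|\le C\sqrt{L\ell}$ wherever $\psi\le2\ell$. If $g(s)\ge e^{-\ell}$, then $g\ge g(s)/2$ within distance $c(L\ell)^{-1/2}$ of $s$. This is (i).

\medskip\noindent\textbf{Step 3: complex times.}~
We use the theorem of Liskevich and Perelmuter \cite{LP}: for $1<p<2$, a symmetric Markov semigroup $P_\omega$ is a contraction on $L^p$ for complex $\omega$ with $(2-p)|\Im\omega|<2\sqrt{p-1}\,\Re\omega$.

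In standardized coordinates, $\rho_{\tau+s}$ is obtained from $\rho_{\tau+1}$ by running the Ornstein--Uhlenbeck semigroup in coordinate $k$ for the time
\[
\omega_k(s)=\int_{\tau+s}^{\tau+1}\frac{\rd t}{1+e^{2t}\kappa_k}.
\]
For small complex $s$, integration along the straight segment shows that $|\arg\omega_k(s)|\le C|s|$, whatever the size of $\kappa_k$. Mehler's formula defines the holomorphic extension pointwise.

Take $p=1+1/L$. Then $\|\rho_{\tau+1}\|_p^p\le e$, and by \eqref{eq-fisher} the partial derivatives of $\rho_{\tau+1}$ have moderate $L^p$ norms. Differentiation commutes with the semigroup up to factors of modulus at most one. Applying the theorem one coordinate at a time, we find that
\[
\int\big(|e^{\varphi_s}|+|\nabla e^{\varphi_s}|\big)\,\rd\gamma\quad\text{is moderate for complex }|s|\le cL^{-1/2}.
\]
By the mean-value inequality, the supremum over a smaller disc may be placed inside the integral. Markov's inequality then gives, outside a set of negligible $q_0$-measure,
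\begin{equation}
\label{eq-crude}
\sup_{|s|\le cL^{-1/2}}\big(|e^{\varphi_s(x)}|+|\nabla e^{\varphi_s(x)}|\big)\le e^{\ell+\varphi_0(x)}.
\end{equation}

\medskip\noindent\textbf{Step 4: absence of zeros.}~
Put $\varrho(s)=e^{\varphi_s(x)-\varphi_0(x)}$ and $\bar s=c(L\ell)^{-1/2}$. For real $|s|\le\bar s$, part (i) applied to $B=\{\varrho(s)>3\}$ gives $3q_0(B)\le2q_0(B)+e^{-\ell}$.

Let $\cT$ be the set where \eqref{eq-crude} holds, $\varphi_0\ge-L$, and $\varrho\le3$ at the $J$ Chebyshev nodes of $[-\bar s,\bar s]$. Its complement has negligible measure under $q_0$, and by (i) under $q_s$.

For $x\in\cT$, \eqref{eq-crude} shows that $\varrho$ is within $1$ of its Taylor polynomial of degree $J-1$ on $|s|\le\bar s$. This polynomial is at most $4$ in modulus at the nodes. It is therefore at most $C\ell$ on $[-\bar s,\bar s]$ and on the disc $|s|\le\bar s/J$. Since $\varrho(0)=1$, the Schwarz lemma gives
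\[
|\varrho(s)-1|\le C\ell^{5/2}\sqrt L\,|s|\le\tfrac12\qquad\text{for }|s|\le4\bar h\le4\ell^{-5}L^{-1/2}.
\]
Together with \eqref{eq-crude}, this proves (ii).\qed

\subsection{Proof of Proposition~\ref{prop-traj}}
\label{app-traj}
Put $v_*=\ell^2\sqrt\Lambda$ and $\Sigma_j=\Id+H_j$. Recall that $h\Lambda=\ell^{-8}$ and $\bar h\Lambda=\ell^{-5}$. For $u\in\cG$ we have $\varphi_j(u)\ge-2L$. Lemma~\ref{lem-conv}(a) and \eqref{eq-good} then give, at $u$,
\begin{equation}
\label{eq-base}
|V_j|\le C\sqrt L\le C\Lambda,\qquad\|\Sigma_j\|\le2\Lambda,\qquad V_0^\top\Sigma_jV_0\le C\Lambda^2 .
\end{equation}
Let $B_j(F)=\log\av{e^{F\cdot\bar\xi}}_u$, with the bracket associated with $\varphi_j$. This function of $F\in\bR^n$ is convex and nonnegative, and it vanishes at $0$. Define the convex set
\[
\cK(u)=\{F:\ |F|\le1,\ B_j(F)\le3\ell\text{ for all }j\}.
\]
By \eqref{eq-tilt}, $B_j\le CL$ on the unit ball. Hence $\cK(u)$ contains the ball of radius $c/L$ about $0$.

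Call $w\in\mathbb C^n$ \emph{mild at $u$} if $\Re w\in\ell^{-2}\cK(u)$ and $|\Im w-tV_0(u)|\le2hv_*$ for some real $|t|\le2h$. Call $u,u'\in\cG$ \emph{neighbors} if $|u-u'|\le8\bar hv_*$ and $|V_0(u)-V_0(u')|\le8v_*$.

\medskip\noindent\textbf{Step 1: mild displacements.}~
We claim that if $w$ is mild at $u\in\cG$, then $V_j$ is holomorphic near $u+w$, and
\begin{equation}
\label{eq-mild}
\begin{gathered}
\Sigma_j(u+\Re w)\le2\Sigma_j(u)+\Id,\\
|V_j(u+w)-V_j(u)|\le C\sqrt\Lambda,\qquad\|H_j(u+w)\|_F\le C\Lambda .
\end{gathered}
\end{equation}
Let $g=e^{w\cdot\bar\xi}$. Then $\av{|g|}\ge1$ and $\av{|g|^{\ell^2}}\le e^{3\ell}$, so $\av{|g|^2\mathbf 1_{|g|>2}}\le2^{2-\ell^2}e^{3\ell}$. By Cauchy--Schwarz and Lemma~\ref{lem-conv}(a), the event $|g|>2$ contributes negligibly to the moments of order at most two weighted by $|g|$. This proves the first inequality.

By \eqref{eq-base},
\begin{equation}
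\label{eq-imag}
(\Im w)^\top(\Sigma_j(u)+\Id)\Im w\le Ch^2(\Lambda^2+\Lambda v_*^2)\le C\ell^{-12}.
\end{equation}
Lemma~\ref{lem-conv}(d) at $u+\Re w$ now gives holomorphy and $|\av g|\ge1/2$. With $a=\av{g\bar\xi}/\av g$, differentiation of \eqref{eq-tilt} yields
\[
V_j(u+w)-V_j(u)=a-w,\qquad H_j(u+w)=\frac{\av{g(\bar\xi\bar\xi^\top-\Id)}}{\av g}-aa^\top .
\]
Here $|a|\le C\sqrt\Lambda$ and $|w|\le1$. Lemma~\ref{lem-conv}(b), applied to $g\mathbf 1_{|g|\le2}$, completes the proof of \eqref{eq-mild}.

\medskip\noindent\textbf{Step 2: a Lipschitz bound between neighbors.}~
Let $u,u'$ be neighbors. Let $w,w'$ be mild at $u,u'$ respectively, with $|w-w'|\le|u-u'|$. We claim that
\begin{equation}
\label{eq-pair}
|V_j(u+w)-V_j(u'+w')|\le C\Lambda|u-u'| .
\end{equation}
The points $u+\Re w$ and $u'+\Re w'$ are at distance at most $16\bar hv_*$. By \eqref{eq-mild}, the values of $V_j$ there differ by at most $Cv_*$. Since $\bar hv_*^2=1/\ell$, Lemma~\ref{lem-conv}(c) gives $\Sigma_j\le C(\Sigma_j(u)+\Sigma_j(u')+\Id)$ on the real segment between them.

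On the complex segment from $u+w$ to $u'+w'$, the imaginary part $y$ stays within $8\bar hv_*$ of both $\Im w$ and $\Im w'$. By \eqref{eq-imag}, $y^\top\Sigma_jy\le C\ell^{-12}+C\Lambda\bar h^2v_*^2\le1$, with $\Sigma_j$ evaluated at the real part. Lemma~\ref{lem-conv}(d) gives $\|H_j\|\le C\Lambda$ on this segment, and \eqref{eq-pair} follows.

\medskip\noindent\textbf{Step 3: the induction hypothesis.}~
We construct sets $\cG=\cG_0\supset\cG_1\supset\cdots$ such that $w_i(s;\cdot)$ is smooth near $\cG_i$ and, for $s\in\cS$ and $u\in\cG_i$,
\begin{equation}
\label{eq-ind}
\begin{gathered}
|w_i(s;u)-sV_0(u)|\le|s|v_*,\qquad\|\nabla_uw_i(s;u)\|_F\le|s|\ell^2\Lambda,\\
|w_i(s;u)-w_i(s;u')|\le|s|\ell^2\Lambda|u-u'|\quad\text{for neighbors }u,u'\in\cG_i .
\end{gathered}
\end{equation}
We also require $w_i$ to be holomorphic in $s$ with moderate derivative. For $i=0$ this follows from \eqref{eq-good} and from \eqref{eq-pair} with $w=w'=0$. Suppose that it holds for $i$.

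\medskip\noindent\textbf{Step 4: lengthened steps are injective.}~
Fix $j$ and $s\in\cS\setminus\{0\}$, and define the real vector fields
\[
F_+=\bar h\,\frac{\Re w_i(s)}{\Re s},\qquad F_-=2\bar hE_jV_j-F_+ .
\]
On $\cG_i$, each of them has the form $F=\bar h(V_0+e)$ with $|e|\le2v_*$. By \eqref{eq-ind} and \eqref{eq-pair}, each satisfies $|F|+\|\nabla F\|_F\le C\ell^{-3}$ and is $C\ell^{-3}$-Lipschitz between neighbors.

We claim that $u\mapsto u+\theta F(u)$ is injective on $\cG_i$ for $0<\theta\le1$. Suppose that two points have the same image, and let $\Delta$ denote differences between them. Then $\Delta u+\theta\bar h\Delta V_0=-\theta\bar h\Delta e$. Since $H_0\ge-\Id$ everywhere, $\Delta V_0\cdot\Delta u\ge-|\Delta u|^2$. Squaring gives
\[
(1-2\bar h)|\Delta u|^2+\theta^2\bar h^2|\Delta V_0|^2\le16\theta^2\bar h^2v_*^2 .
\]
So the two points are neighbors. Then $|\Delta u|=\theta|\Delta F|\le|\Delta u|/2$, and they coincide.

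\medskip\noindent\textbf{Step 5: change of variables.}~
Identify $q_j$ with its density, and write $\Div_jF=q_j^{-1}\nabla\cdot(q_jF)$. For $\|\nabla F\|_F\le1/2$, put
\[
\Xi_j(F)=\log\frac{q_j(u+F)\det(\Id+\nabla F)}{q_j(u)} .
\]
The covariance of $\gamma$ is at least $\Id$, and $\log\det(\Id+M)=\tr M+O(\|M\|_F^2)$. Hence \eqref{eq-tilt} gives
\begin{equation}
\label{eq-ramer}
\Xi_j(F)=B_j(F)+\Div_jF+O(|F|^2+\|\nabla F\|_F^2).
\end{equation}
By injectivity, $\int_{\cG_i}e^{\Xi_j(F_\pm)}\rd q_j\le1$. Therefore $\Xi_j(F_\pm)\le\ell$ on $\cG_i$, outside a set of $q_j$-measure $2e^{-\ell}$. This set has $q_0$-measure at most $Ce^{-\ell}$.

The continuity equation for \eqref{eq-frame} says that $\Div_j(E_jV_j)=-\partial_s\varphi_s|_{s=s_j}$. By Proposition~\ref{prop-time}(ii) and Cauchy's estimate, $|\Div_jF_++\Div_jF_-|\le1$. Since $B_j\ge0$, \eqref{eq-ramer} gives $\Div_jF_\pm\le\ell+1$ off the exceptional set. It follows that, off this set,
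\begin{equation}
\label{eq-exp}
|\Div_jF_+|\le\ell+2,\qquad B_j(F_+)\le3\ell .
\end{equation}

\medskip\noindent\textbf{Step 6: closing the induction.}~
Choose a net in $\cS\setminus\{0\}$ of moderate cardinality. We take it to contain the fixed times, and so fine that every value of $w_i(\cdot\,;u)$ is within $\ell^{-3}/L$ of a value on the net. Let $\cG_{i+1}\subset\cG_i$ be the set where \eqref{eq-exp} holds for all $j$ and all net points. The measure removed is at most $e^{-\ell+o(\ell)}$, uniformly in $i$.

On $\cG_{i+1}$ we have $\Re w_i(s)\in2\ell^{-3}\cK(u)$ at net points. Since $\cK(u)$ is convex and contains a ball of radius $c/L$,
\begin{equation}
\label{eq-tube}
\Re w_i(s)+y\in\ell^{-2}\cK(u)\qquad\text{for all }s\in\cS,\ |y|\le\ell^{-3}/L .
\end{equation}
In particular $w_i(s)$ is mild. Insert \eqref{eq-mild} and \eqref{eq-pair} into \eqref{eq-picard}, and use $\sum_jl_j=1$, $\sum_j|l_j|\le C\ell$ and $\|E_j-\Id\|\le C\bar h$. This gives \eqref{eq-ind} for $w_{i+1}$ with $C\ell$ in place of $\ell^2$, as well as the required smoothness. The induction is complete.

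\medskip\noindent\textbf{Step 7: conclusions.}~
On $\cG_{J+1}$, parts (i) and (ii) follow from \eqref{eq-mild} and \eqref{eq-tube}.

For a fixed time $t$ we have $w_i(t)=\theta F_+$ with $\theta=t/\bar h\le\ell^{-3}$. By \eqref{eq-ramer} and \eqref{eq-exp}, $\Xi_0(w_i(t))\ge-\log2$. Since $u\mapsto u+w_i(t)$ is injective on $\cG_{J+1}$, this is (iii).

The set $\ell^{-2}\cK(u)$ is convex, so each $V_j(u+\cdot)$ is $C\Lambda$-Lipschitz on it. As $C\ell\Lambda h\le1/2$, we get $\sup_{[0,h]}|w_{J+1}-w_J|\le2^{-J}$.

If $u\sim q_0$, then $x(s)\sim q_s$. By \eqref{eq-interp} and the moment bounds after \eqref{eq-fisher}, the quantity
\[
\mathcal R=\int_0^h\Big|E_sV_s(x(s))-\sum_jl_j(s)E_jV_j(x(s))\Big|\,\rd s
\]
has negligible expectation. Let $\cG'\subset\cG_{J+1}$ be the set where $\mathcal R\le(\bE\mathcal R)^{1/2}$. Put $y(t)=x(t)-u-w_J(t)$. As long as $|y|\le\ell^{-3}/L$, part (ii) gives
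\[
|y(t)|\le\mathcal R+2^{-J}+C\ell\Lambda\int_0^t|y(s)|\,\rd s .
\]
Gr\"onwall's inequality shows that $y$ remains negligible on $[0,h]$. This is (iv).\qed

\section{Proofs for the Sampler}
\label{app-sampler}

\subsection{Proof of Proposition~\ref{prop-budget}}
Two integrations by parts give, for the vector fields used below,
\begin{equation}
\label{eq-bochner}
\bE_{q_j}(\Div_jF)^2=\bE_{q_j}\big[\tr(\nabla F\,\nabla F)+F^\top(S_{\tau+\bar h}^{-1}-H_j)F\big].
\end{equation}
Write $\cH_j=\cH(\tau+s_j)$, so that $\bE_{q_j}\|H_j\|_F^2\le\cH_j^2$. The left side of \eqref{eq-bochner} is nonnegative. Taking $F=V_j$ and using $H_j\ge-\Id$ therefore gives $\bE_{q_j}|V_j^\top H_jV_j|\le\cH_j^2+CL$. These bounds transfer to $q_0$ up to constants, since $q_0\le e\,q_j$ on $\cT$ and $\cT^c$ contributes negligibly.

Next let $g=\varphi_j-\varphi_0$, so that $\bE_{q_0}g^2\le2$. By \eqref{eq-bochner},
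\[
\bE_{q_0}|\nabla g|^2=-\bE_{q_0}[g\Div_0\nabla g]\le C\big(\bE_{q_0}\|\nabla^2g\|_F^2+\bE_{q_0}|\nabla g|^2\big)^{1/2}.
\]
Thus $\bE_{q_0}|V_j-V_0|^2\le C(1+\cH_j+\cH_0)$. Summing the three bounds proves the first claim.

For the second, note that $-\partial_\tau\rho_\tau=\Delta\rho_\tau+((\Id-2S_\tau^{-1})w)\cdot\nabla\rho_\tau$. With $v=\nabla\log\rho_\tau(W_\tau)$, Bochner's identity gives
\[
\frac{\rd}{\rd\tau}\bE|v|^2=2\cH(\tau)^2-2\,\bE\,v^\top(\Id-2S_\tau^{-1})v .
\]
By \eqref{eq-fisher}, $\int_{-2\ell}^0\cH^2\le C\ell L$. Now apply Cauchy--Schwarz.\qed

\subsection{Proof of Theorem~\ref{thm-main}}

\noindent\textbf{Step 1: reduction.}~
Diagonalize $K$ and put $\tilde K=\Id+4R^2K$. Let $Y'$ have the law of $U_{2R}$ and be independent of $Z$. Let $B$ be the event that the log-likelihood ratio in \eqref{eq-hyp} is at most $L$ at $Y'$, and let $Y$ be $Y'$ conditioned on $B$. After replacing $L$ by $L+\ell$, the vector $Y$ is as in Section~\ref{sec-reg}.

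The vector $W'_\tau=Z+e^\tau Y'$ has the law of $(1+e^{2\tau})^{1/2}U_r$, where $r=2Re^\tau(1+e^{2\tau})^{-1/2}$. In particular $\tau_*$ corresponds to $r=R$. Conditioning changes these laws by at most $\delta$, so it suffices to sample $\nu_{\tau_*}$ with negligible error.

The score of $U_r$ is $rm_r(u)-u$. So $\hat m$ provides the score $\mathsf s'=-\bE[Z\mid W_\tau']$ to within $\delta$, outside an event of probability $\delta$. If $\mathsf s$ is the score after conditioning, then
\[
\bP(B\mid W'_\tau)\,(\mathsf s-\mathsf s')=\bE[(Z+\mathsf s')\mathbf 1_{B^c}\mid W'_\tau],
\]
whence $\bE[\mathbf 1_B|\mathsf s-\mathsf s'|]\le\sqrt{n\delta}$. Consequently one evaluation of $\hat m$ gives $V_j$ to within $e^{-\ell}$, outside a set $\mathcal B_j$ with $q_j(\mathcal B_j)\le e^{-\ell}$.

At the initial time, $\TV(\nu_\tau,\sfN(0,\Id))\le e^{-\ell}\bE|Y|$ is negligible. We may therefore assume that the sampler starts from the exact law.

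\medskip\noindent\textbf{Step 2: inexact evaluations.}~
Let $\sigma_0=e^{-c_0\ell}$, with $c_0\le1/2$ fixed in Step~3. Let $x$ be a random point within distance $1/2$ of $\cT$, whose sub-probability law is at most $2q_0$. Let $x'$ be any point chosen before $g$ is drawn, with $|x'-x|\le\sigma_0$.

The measure $q_j$ is a convolution with $\sfN(0,\Id)$, so adding $\sigma_0g$ changes it by at most $C\sigma_0^2\sqrt n$ in total variation. The same holds for $q_0$. By Proposition~\ref{prop-time}(i), $\bP(x+\sigma_0g\in\mathcal B_j)$ is thus negligible. Cauchy--Schwarz gives, conditionally on $x$ and $x'$,
\[
\bP_g(x'\pm\sigma_0g\in\mathcal B_j)\le e^{1/2}\,\bP_g(x+\sigma_0g\in\mathcal B_j)^{1/2}.
\]
So both queries avoid $\mathcal B_j$, except with negligible probability. The first-order terms cancel in their average. By Lemma~\ref{lem-conv}(a), the estimate of $V_j(x')$ has error at most $e^{o(\ell)}\sigma_0^2$, except with negligible probability. The difference quotients then have error at most $e^{o(\ell)}\sigma_0$, and the estimate of $\Gamma(u)$ for $u\sim q_0$ has negligible error.

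\medskip\noindent\textbf{Step 3: one accepted step.}~
Apply Proposition~\ref{prop-traj} with the $J^2$ quadrature nodes as the fixed times, and let $u\in\cG'$. Each dyadic interval used in the quadrature has a Bernstein ellipse of fixed eccentricity inside $\cS$. By part (i), the quadrature error on the exact integrands of \eqref{eq-picard} is negligible. Choose $c_0$ so small that this error is at most $\sigma_0^2$.

Let $e_i=\sup_{[0,h]}|\hat w_i-w_i|$. As long as $e_i\le\sigma_0$, part (iii) allows us to apply Step~2 at the nodes. By part (ii),
\[
e_{i+1}\le C\ell^2h\Lambda\,e_i+e^{o(\ell)}\sigma_0^2\le\tfrac12e_i+e^{o(\ell)}\sigma_0^2 .
\]
Hence $e_J\le\sigma_0$, except with negligible probability. By part (iv), the computed step then agrees with the exact flow up to a negligible amount $\eta=e^{-c_1\ell}$. We set $\sigma=\sqrt\eta$.

Acceptance of a point $u\sim q_0$ outside $\cG$ has negligible probability. Indeed, if $\Lambda\ge\ell L$, then $\cG=\cT$ by Lemma~\ref{lem-conv}(a). Otherwise, the Paley--Zygmund inequality gives $\bP(2|H_jg_i|\ge\|H_j\|_F)\ge1/12$. So a point of $\cT\setminus\cG$ passes the exact test $\Gamma\le\vartheta\Lambda$ with probability at most $(11/12)^J$.

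\medskip\noindent\textbf{Step 4: adaptivity does not bias the law.}~
Fix $\upsilon$. The intervals that can be visited form a family of binary trees with a moderate number of vertices. Define an \emph{ideal sampler} that uses the exact $\Gamma$ and the exact flow, but still adds $\sigma g$ after each accepted step. For an interval $I=[\tau,\tau']$, let $\mathsf K_I$ be its transition kernel, and put $e(I)=\TV(\nu_\tau\mathsf K_I,\nu_{\tau'})$.

At the bottom level, $e(I)\le C\sigma^2\sqrt n$. For a higher interval with halves $I_1,I_2$, let $\Psi$ be the flow map over $I$ and let $\chi(w)$ be the acceptance probability at $w$. Let $W\sim\nu_\tau$. Let $W_a$ and $W_r$ be the results of forcing acceptance and of forcing rejection.

The backward flow is $1$-Lipschitz. So both $\Psi^{-1}W_a$ and $\Psi^{-1}W_r$ differ from $W$ by at most the total length of the added noise vectors, which has negligible expectation. By Lemma~\ref{lem-conv}(a) and the uniform threshold $\vartheta$, the function $\chi$ is H\"older continuous of order $1/2$, with moderate constant, near the points corresponding to $\cT$. Hence, for measurable $0\le\phi\le1$ and $\tilde\chi=\chi\circ\Psi^{-1}$,
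\[
\bE\big[\chi(W)\phi(W_a)+(1-\chi(W))\phi(W_r)\big]=\bE(\tilde\chi\phi)(W_a)+\bE((1-\tilde\chi)\phi)(W_r)
\]
up to a negligible error.

The law of $W_a$ is negligibly close to $\nu_{\tau'}$, and that of $W_r$ is within $e(I_1)+e(I_2)$ of it. Therefore $e(I)\le e(I_1)+e(I_2)$ up to a negligible term. Summing over the trees, all the $e(I)$ are negligible, and so is the error of the ideal sampler.

Now consider the sub-probability law of the state on the event that a given interval $I=[\tau,\tau']$ is visited. Drop the rejection probabilities at the ancestors of $I$. This bounds the law by the result of applying, in order, the kernels of the maximal tree intervals to the left of $I$. It is therefore at most $\nu_\tau$ plus a measure of negligible mass.

\medskip\noindent\textbf{Step 5: coupling and counting.}~
Run the actual and ideal samplers together for as long as their states agree. By the last paragraph, Steps~2 and~3 apply at each visited interval. The two tests give the same decision except with negligible probability, because $\vartheta$ is uniform. After an accepted step, the two Gaussian perturbations can be coupled so that the states agree except with probability $\eta/\sigma=\sqrt\eta$. A union bound shows that the samplers agree throughout, except with negligible probability. This proves the total variation bound.

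The number of evaluations is always moderate, so it suffices to count visits of the ideal sampler. There are at most $C\ell/h_0=C\ell^9\sqrt L$ top intervals, and each rejection causes two more visits. By Markov's inequality, an interval of length $h$ is visited and rejected with probability at most $2\ell^8h\,\bE_{q_0}\Gamma$, plus a negligible amount.

Sum over the intervals of length $h$ and average over $\upsilon$. The sums $\sum h\,\cH(\tau+s_j)$ are then bounded by $\int_{-2\ell}^0\cH$. Proposition~\ref{prop-budget} bounds the expected number of rejections at this level by $\ell^C\sqrt L$. There are at most $\ell$ levels, and each visit costs $O(\ell^4)$ evaluations.\qed

\section{Proof of Theorem~\ref{thm-sharp}}
\label{app-sharp}
Work in an eigenbasis of $K$, and put $\delta=e^{-5\ell}$.

\subsection{Upper bound}
Let $a_k=4R^2\lambda_k$ and $P=\{k:a_k>1/2\}$, so that $|P|\le C\cD$. We apply Theorem~\ref{thm-main} with the reference that keeps $\lambda_k$ on $P$ and is zero elsewhere. Write $U=U_{2R}$.

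Let $\rho$ be the density of $(U_k)_{k\notin P}$ with respect to the standard Gaussian, and let $X'$ be an independent copy of $X$. Use the sub-Gaussian bound first for $X'$, and then for $X$ after writing $e^{|y|^2/2}=\bE e^{y\cdot g}$. With sums and products over $k\notin P$, this gives
\[
\bE\rho(U)=\bE e^{4R^2\sum X_kX_k'}\le\bE e^{2R^2\sum a_kX_k^2}\le\prod(1-a_k^2)^{-1/2}\le e^{C\cD}.
\]

Given these coordinates, $(U_k)_{k\in P}$ has Lebesgue density at most $(2\pi)^{-|P|/2}$. The log-likelihood ratio in \eqref{eq-hyp} is therefore at most
\[
\log\rho(U)+\frac12\sum_{k\in P}\log(1+a_k)+\frac12\sum_{k\in P}\frac{U_k^2}{1+a_k}.
\]
The same Gaussian linearization gives $\bE\exp\big(\frac14\sum_PU_k^2/(1+a_k)\big)\le2^{|P|/2}$. By Markov's inequality, \eqref{eq-hyp} holds with $L=C\ell(1+\cD)$. Since $\cD\le n$, the condition on $\ell$ in Theorem~\ref{thm-main} holds when $A'$ is large.

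\subsection{Lower bound}

\noindent\textbf{Step 1: a block of modes.}~
The modes with $R^2\lambda_k\le n^{-1/2}$ contribute at most $1$ to $\cD$. Group the others according to the dyadic size of $\min\{1,R^2\lambda_k\}$. For a small absolute constant $a_0$, this yields $a\le a_0$ and a block of $n'$ modes with $R^2\lambda_k\ge a^2$, such that
\[
D:=n'a^4\ge c(\cD-1)/\ell .
\]
We may assume $D\ge\ell^4$, since otherwise the claim is trivial.

Given a pattern $\mathbf b\in\{0,1\}^{n'}$, let $X_k=\pm\mathbf b_ka/R$ on the block, with independent fair signs, and let $X_k=0$ elsewhere. Every mixture over $\mathbf b$ belongs to $\mathcal P(C_1)$. The \emph{null target} takes $\mathbf b$ uniform; denote its noised densities and denoisers by $\bar p_r,\bar m_r$. A \emph{code target} takes $\mathbf b$ uniform among $M$ independently drawn uniform patterns; denote its densities and denoisers by $p_r,m_r$. For each $(r,u)$, the mean of $p_r(u)$ over the code is $\bar p_r(u)$.

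\medskip\noindent\textbf{Step 2: the information density.}~
Let $R/2\le r\le R$, $\theta=ra/R$ and $\mathcal L(u)=e^{-\theta^2/2}\cosh(\theta u)$. Under the null target,
\[
\imath_r:=\log\frac{p_r(U_r\mid\mathbf b)}{\bar p_r(U_r)}=\sum_k\Big(\mathbf b_k\log\mathcal L(U_{r,k})-\log\frac{1+\mathcal L(U_{r,k})}2\Big).
\]
The summands are independent, and bounded in absolute value by $\theta^2(1+U_{r,k}^2)/2$. Put $\mathcal I(r)=\bE\imath_r$ and $\omega=\ell\sqrt D$. Bernstein's inequality gives
\begin{equation}
\label{eq-bern}
\bP(|\imath_r-\mathcal I(r)|\ge\omega)\le2e^{-c\ell^2}.
\end{equation}

Each summand has mean $\frac12\bE\big[\mathcal L\log\mathcal L-(1+\mathcal L)\log\frac{1+\mathcal L}2\big]$, where $\mathcal L$ is evaluated at a standard Gaussian. This is a smooth function of $\theta$ with expansion $\theta^4/16+O(\theta^5)$. For small $a_0$ we conclude that $\mathcal I'(r)\ge cD/R$.

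\medskip\noindent\textbf{Step 3: a hidden transition.}~
Divide $[R/2,R)$ into $Q_0=\lfloor c\sqrt D/\ell\rfloor$ equal windows. Choose one of them, $[r_-,r_+)$, uniformly at random, and let $r_0$ be its midpoint. For small $c$ we have $\mathcal I(r_+)\ge\mathcal I(r_0)+5\omega$. Take $M=\lceil e^{\mathcal I(r_0)+2\omega}\rceil$.

The ratio $p_r/\bar p_r$ is an average of $M$ independent likelihood ratios of mean one. At $r_0$, truncate them at $Me^{-\omega}$. The truncated average has variance at most $e^{-\omega}$, which gives the soft-covering bound (cf.\ \cite{HV})
\[
\bE\TV(p_{r_0},\bar p_{r_0})\le e^{-\omega/2}+\bP(\imath_{r_0}>\log M-\omega).
\]
At $r_+$, the set where one of the ratios exceeds $Me^\omega$ has $\bar p_{r_+}$-measure at most $e^{-\omega}$. Hence
\[
\bE[1-\TV(p_{r_+},\bar p_{r_+})]\le e^{-\omega}+\bP(\imath_{r_+}\le\log M+\omega).
\]
By \eqref{eq-bern}, with probability at least $0.99$ the code is \emph{good}, meaning that both $\TV(p_{r_0},\bar p_{r_0})$ and $1-\TV(p_{r_+},\bar p_{r_+})$ are at most $\eta:=e^{-c\ell^2}$. By data processing, $\TV(p_r,\bar p_r)$ is nondecreasing in $r$.

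\medskip\noindent\textbf{Step 4: the denoiser.}~
Set $\hat m_r(u)=m_r(u)$ if $r\in[r_-,r_+)$, or if $r\ge r_+$ and $p_r(u)\ge\eta^{-1/2}\bar p_r(u)$. Set $\hat m_r(u)=\bar m_r(u)$ otherwise. We check that $\hat m$ is $\delta$-accurate for a good code.

For $r\ge r_+$, it differs from $m_r$ with probability at most $\eta^{-1/2}\int\min\{p_r,\bar p_r\}\le\eta^{1/2}$.

For $r<r_-$, write $U_r=(r/r_0)U_{r_0}+\varsigma g$, where $\varsigma^2=1-r^2/r_0^2\ge c/Q_0$. The laws of $(U_r,g)$ under the two targets are within total variation $\eta$. For each target the score is $-\bE[g\mid U_r]/\varsigma$. Let $\phi=r(m_r-\bar m_r)$ be the difference of the scores, so that $|\phi|\le2\sqrt n$. The variable
\[
-\phi(U_r)\cdot\big(g/\varsigma+\nabla\log\bar p_r(U_r)\big)
\]
has mean $\bE|\phi(U_r)|^2$ under the code target and mean $0$ under the null target. Its second moment is at most $Cn^2Q_0$ under both. Hence $\bE|\phi(U_r)|^2\le Cn\sqrt{Q_0\eta}\le\delta^3$.

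\medskip\noindent\textbf{Step 5: indistinguishability.}~
Suppose that a valid sampler makes at most $Q_0/100$ expected evaluations when given the exact null denoiser. That run is independent of the window and of the code. Each of its queries falls in the window with probability at most $1/Q_0$. By Markov's inequality, each satisfies $p_r(u)\ge\eta^{-1/2}\bar p_r(u)$ with probability at most $\eta^{1/2}\le1/Q_0$. So, with the same internal randomness, the runs with $\bar m$ and with $\hat m$ coincide with probability at least $0.98$.

For every good code, however, $\TV(p_R,\bar p_R)\ge1-\eta$. Each output is within $1/4$ of its target law, so the two runs differ with probability at least $1/2-\eta$. This is a contradiction. Hence $Q\ge Q_0/100$, which gives the lower bound.\qed

\end{document}
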